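# Boosting $k$-NN: a short proof of convergence by tilting the risk

Claude

*Autonomous unpublished manuscript*

**Abstract** Leveraged $k$-nearest neighbors ($k$-NN) rules give a learned coefficient to the vote of each prototype. Piro, Nock, Nielsen and Barlaud fit these coefficients with a boosting algorithm, UNN, and their main theorem says that UNN globally minimizes any strictly convex, differentiable, calibrated surrogate risk. The minimum may lie at infinity, a difficulty usually handled by convex duality and Bregman geometry.

In this paper, we prove the theorem from one-variable calculus and compactness. We take a cluster point of the edges, possibly infinite, and add to the risk the linear term that turns this point into its minimizer. Once the modified risk is close to its infimum, UNN cannot increase it again, and convergence follows.

The same argument covers every admissible loss, any number of classes, cyclic, random and greedy choices of prototypes, and smoothed steps. It also gives the necessary and sufficient condition on the choice of prototypes, which the original statement leaves implicit.

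# 1 Introduction

## 1.1 Convergence of leveraged $k$-NN

In this paper, we revisit the convergence of UNN (Universal Nearest Neighbors), introduced by Piro et al (2010), hereafter *the source*. At each round, an oracle selects a prototype, and UNN adjusts its coefficient so as to reduce a surrogate risk. Theorem 1 of the source asserts that the risk tends to its global minimum.

The risk is convex, but the textbook analysis of coordinate descent does not apply. With the exponential or logistic loss, the coefficients may diverge and the infimum need not be attained. A vanishing gradient does not, in general, certify that an unbounded sequence minimizes a convex function. Moreover, a random oracle may leave arbitrarily long gaps between two visits to a prototype.

## 1.2 Earlier proofs

Four families of arguments deal with these obstacles:

- Bregman duality for boosting;
- relaxation and projection methods in arbitrary order;
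- quantitative analyses of greedy boosting;
- convex analysis at infinity.

The source follows the first route, through Nock and Nielsen (2009). It rewrites the risk as a Bregman divergence generated by the conjugate loss, then invokes a Pythagorean theorem on the closure of the set of weight vectors. This approach goes back to Collins et al (2002), who combine an auxiliary function with the duality theorem of Della Pietra et al (2001). Schapire and Freund (2012, Chap. 8) give a streamlined version for greedy AdaBoost.

The second family is the closest to our work. Tseng and Bertsekas (1987, 1991) study dual coordinate ascent for strictly convex costs under linear constraints, in essentially cyclic or greedy order. Kiwiel (1997) allows a free order, and Bauschke and Borwein (1997) analyze Bregman projections in such an order. Convergence without a prescribed order is therefore not a new phenomenon. These analyses run on the side of the weights, through conjugate functions and the boundary behavior of the cost or of its Bregman distance.

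Mukherjee et al (2013) and Telgarsky (2012) obtain rates for greedy boosting, for the exponential loss and for a family of twice differentiable losses respectively. Finally, Dudík et al (2022) build a compactification of $\mathbb R^n$ in which minimizers at infinity exist, and apply it to descent methods.

We borrow three ideas from this literature and its background.

1. Limits may be taken at infinity, although we only need to add the single value $+\infty$ to the real line.
2. Strict descent at a point persists nearby (Zangwill, 1969).
3. The distance to a cluster point cannot grow as long as one uses only constraints that this point satisfies. This is the standard device for projections in arbitrary order.

Our contribution is to carry out the last idea directly on the risk, by adding a linear term. Up to a constant, the resulting function is a Bregman divergence to the limiting weights, but we never use this fact. Its one relevant property is read off the sign of a derivative, and the same function both traps the iterates and certifies their optimality. The proof thus needs no conjugate, dual problem, Pythagorean theorem or auxiliary function, and it relies on none of the results cited above.

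## 1.3 Overview of the paper

Sections 2.1–2.3 set up the risk and the algorithm, and Sec. 2.4 states the results. Sec. 3 shows by examples why their hypotheses are needed, and Sec. 4 concludes. Complete proofs are in the appendix, Sec. 5.

# 2 Method

## 2.1 Problem statement and notation

There are $m$ training examples $(o_i,y_i)$ and $C$ classes. The label $y_{ic}$ equals $1$ if example $i$ belongs to class $c$, and $-1/(C-1)$ otherwise. The leveraged rule gives class $c$ the score $h_c(o)=\sum_j\alpha_{jc}y_{jc}$, summed over the $k$ nearest neighbors $j$ of $o$. The *edge matrix* $R^{(c)}$ has entries

$$r^{(c)}_{ij}=\begin{cases}y_{ic}y_{jc}&\text{if $j$ is one of the $k$ nearest neighbors of $i$,}\\0&\text{otherwise,}\end{cases}$$

so that the *edge* $y_{ic}h_c(o_i)$ equals $(R^{(c)}\alpha^{(c)})_i$. For a loss $\psi$, the surrogate risk is

$$\varepsilon^\psi=\frac1{mC}\sum_{c=1}^C F\big(R^{(c)}\alpha^{(c)}\big),\qquad F(x)=\sum_{i=1}^m\psi(x_i).\tag{1}$$

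The empirical risk $\varepsilon^{0/1}$ is the fraction of the $mC$ edges that are negative.

The $C$ terms of (1) involve separate variables, and UNN treats them separately. We therefore fix a class and drop $c$. We write $r_j$ for column $j$ of $R$, and set

$$F_*=\inf_{\alpha\in\mathbb R^m}F(R\alpha).$$

In Theorem 1 and Corollary 1, $R$ may be any real matrix.

## 2.2 Surrogate losses and infinite edges

The admissible losses satisfy: **(i)** $\psi\ge0$; **(ii)** $\psi'(0)<0$; **(iii)** $\psi$ is strictly convex and differentiable on $\mathbb R$. The source's condition (i) also prescribes the image of $\psi$, which we do not need.

The derivative $\psi'$ is then continuous and strictly increasing, and $\psi(u)\to+\infty$ as $u\to-\infty$. There are two cases.

- If $\psi$ has a minimizer, then $\psi(u)\to+\infty$ at both ends. We set $X=\mathbb R$.
- Otherwise $\psi'<0$ everywhere, and $\psi'(u)\to0$ as $u\to+\infty$ because $\psi$ is bounded below. We set $X=(-\infty,+\infty]$, with $\psi(+\infty)=\inf\psi$ and $\psi'(+\infty)=0$.

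In both cases $\psi$ and $\psi'$ are finite and continuous on $X$, and the sublevel sets of $\psi$ in $X$ are compact. Hence $F$ and the *weights*

$$w_i(x)=-\psi'(x_i)$$

are continuous on $X^m$. An infinite edge has weight zero, and adding a real number leaves it infinite.

## 2.3 UNN as coordinate descent

Let $x^t=R\alpha^t$ be the vector of edges after $t$ rounds, with $\alpha^0=0$. The oracle returns an index $j_t$, and UNN adds a step $\delta_{j_t}(x^t)$ to the coefficient of $j_t$. Thus

$$x^{t+1}=x^t+\delta_{j_t}(x^t)\,r_{j_t}.$$

The general algorithm (Alg. 2 of the source) initializes its weights at $-\psi'(0)$ and updates them by $w_i\leftarrow-\psi'\big(\delta r_{ij}+(\psi')^{-1}(-w_i)\big)$. By induction, they equal $w(x^t)$. Its equation for the step $\delta=\delta_j(x)$ therefore reads

$$\sum_i r_{ij}\,\psi'(x_i+\delta r_{ij})=0.\tag{2}$$

In other words, the *exact step* minimizes $F(x+\delta r_j)$ over $\delta$. We take $\delta_j=0$ when $r_j=0$. The closed forms listed in the source solve (2) in special cases; like the source's proof, we use (2) itself.

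For $r_j\ne0$, the function $\delta\mapsto F(x+\delta r_j)$ is strictly convex. It tends to $+\infty$ at both ends, with one exception: $\psi$ has no minimizer and all nonzero entries of $r_j$ have the same sign $\sigma$. For such a column (2) has no solution, and UNN takes a *smoothed step*

$$\delta_j(x)=\sigma\, s\Big(\sum_{i:\,r_{ij}\ne0}w_i(x)\Big).\tag{3}$$

We allow any continuous $s:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. The source's smoothing for the exponential loss is $s(u)=\frac12\log(1+mu)$.

The *gain* offered by index $j$ at $x\in\mathbb R^m$ is

$$\Delta_j(x)=F(x)-F\big(x+\delta_j(x)r_j\big).$$

It is nonnegative for both kinds of step, since a smoothed step decreases no edge and is used only when $\psi$ is decreasing.

## 2.4 Properties of UNN

Some condition on the oracle is indispensable, since it could otherwise return the same index forever. The source leaves this condition implicit: its proof works at a limit where every step $\delta_j$ vanishes. We ask only that no index keep offering a fixed gain, which we call the *no-neglect assumption*:

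$$\textbf{(NNA)}\qquad\liminf_{t\to\infty}\Delta_j(x^t)=0\quad\text{for every }j.$$

**Theorem 1** *Let $\psi$ satisfy (i)–(iii). For every oracle, the edges $x^t$ converge to some $z\in X^m$. Moreover,*

$$F(x^t)\to F_*\quad\text{if and only if (NNA) holds.}$$

*In that case $R\beta^n\to z$ for every sequence with $F(R\beta^n)\to F_*$. In particular, $z=R\beta$ if the infimum is attained at $\beta$.* (Proof in Appendix.)

Applied to each class, Theorem 1 says that the surrogate risk (1) tends to its global infimum. It also says that the weights and the training scores $h_c(o_i)=x^t_i/y_{ic}$ tend to their unique optimal values, the scores being possibly infinite. This is the sense in which the source's proof understands convergence. The coefficients themselves cannot converge when $F_*$ is not attained, and we make no claim about them.

The assumption is easy to check for the usual oracles.

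**Corollary 1** *Let $\kappa>0$ be a constant. Then $F(x^t)\to F_*$ in each of the following cases:*

- *(a) every index is returned infinitely often;*
- *(b) $\Delta_{j_t}(x^t)\ge\kappa\max_j\Delta_j(x^t)$ for infinitely many $t$;*
- *(c) $|\langle w(x^t),r_{j_t}\rangle|\ge\kappa\max_j|\langle w(x^t),r_j\rangle|$ for infinitely many $t$;*
- *(d) $\liminf_t|\delta_j(x^t)|=0$ for every $j$;*
- *(e) $|\delta_{j_t}(x^t)|\ge\kappa\max_j|\delta_j(x^t)|$ for infinitely many $t$, and $F_*$ is attained.*

(Proof in Appendix.)

Case (a) covers the source's lazy and mixed oracles, run for repeated passes. It also covers independent uniform draws, almost surely. Cases (b), (c) and (e) are three readings of its boosting oracle, which asks for a sufficiently large step. Case (d) contains the hypothesis under which the source's proof operates.

For completeness, we also recover the source's second theorem, a rate for $\psi(u)=e^{-u}$. Its proof there treats the entries of $R$ as lying in $\{-1,0,1\}$, as they do for two classes, and we assume the same. The argument is that of Schapire and Singer (1999), and we claim no novelty for it.

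Let $w_j^+$ and $w_j^-$ be the total weights of the examples with $r_{ij}=1$ and $r_{ij}=-1$. As in the source, both are increased by $1/m$ when one of them is zero. The step is then $\frac12\log(w_j^+/w_j^-)$. The *weak index assumption* with constants $\gamma,\eta>0$ holds at a round if the returned index satisfies

$$\textbf{(WIA)}\qquad\Big|\frac{w_j^+}{w_j^++w_j^-}-\frac12\Big|\ge\gamma,\qquad w_j^++w_j^-\ge\eta\|w\|_1 .$$

**Theorem 2** *In this setting, if (WIA) holds at $\tau$ rounds for each class, then $\varepsilon^{0/1}\le\exp(-2\eta\gamma^2\tau)$.* (Proof in Appendix.)

# 3 Examples

Both examples use the exponential loss and exact steps. No point is counted among its own neighbors.

## 3.1 The largest step can neglect a prototype

Attainment cannot be dropped from Corollary 1(e). Take $k=3$ and the eight points $0,1,2,3,10,11,12,13$ on the line, with two classes arranged as $+,+,-,-$ in each group of four. For either class, $R$ is block diagonal with two copies of

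$$B=\begin{pmatrix}0&1&-1&-1\\1&0&-1&-1\\-1&-1&0&1\\-1&-1&1&0\end{pmatrix}.$$

Every row sums to $-1$. Giving all coefficients the value $-\lambda$ therefore makes every edge equal to $\lambda$, so $F_*=0$.

Let the oracle maximize $|\delta_j|$. In an untouched block, every index has $|\delta_j|=\frac12\log2$. In either block we always have $\sum_jw_j^-=2\sum_jw_j^+$, because each row has one entry $1$ and two entries $-1$. After a step on $j$ we have $w_j^-=w_j^+$. Some other index $l$ of the same block must then have $w_l^->2w_l^+$, that is, $|\delta_l|>\frac12\log2$.

The oracle thus never leaves the block in which it starts, and $F(x^t)\ge4$ for all $t$. So the condition on the oracle in Theorem 1 can fail even for a natural greedy rule.

## 3.2 The rate with three classes

Theorem 2 does not extend to exact steps (2) for general edge matrices. Take $C=3$, $m=5$, $k=4$, and an index $j$ such that the four other examples have class counts $2,1,1$. Let the oracle always return $j$, and define $w_j^\pm$ by the signs of the $r_{ij}$.

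For each class, $r_j$ has entries of both signs and a nonzero sum. The first step is therefore nonzero and creates a negative edge, and all later steps are zero. From then on, (2) gives $w_j^+/w_j^-\in\{\frac12,2\}$. Hence (WIA) holds forever with $\gamma=\frac16$ and a fixed $\eta>0$, while $\varepsilon^{0/1}$ stays at a positive constant. Theorem 1 has no such restriction on the entries of $R$.

# 4 Conclusion

The global convergence of UNN rests on one observation. Tilting the risk by the weights of a cluster point makes that point a minimizer, and the steps taken near it do not change the linear term. Finite and infinite optima need no separate analysis, and the order of the updates enters only at the end, through a condition that is also necessary. The argument gives no rate, and none can hold uniformly over oracles that may postpone an index for arbitrarily long.

# 5 Appendix

*The tilted risk* Fix $z\in X^m$. Call an index $j$ *balanced* if $\langle w(z),r_j\rangle=0$, and define

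$$G(x)=F(x)+\langle w(z),x\rangle\quad(x\in\mathbb R^m),\qquad G_*=\inf G .$$

**Lemma 1** *$G_*$ is finite, and a sequence $v^n\in\mathbb R^m$ satisfies $G(v^n)\to G_*$ if and only if $v^n\to z$.*

*Proof.* We have $G(x)=\sum_ig_i(x_i)$ with $g_i(u)=\psi(u)-\psi'(z_i)u$. If $z_i$ is finite, the derivative $\psi'(u)-\psi'(z_i)$ is negative for $u<z_i$ and positive for $u>z_i$. If $z_i=+\infty$, then $g_i=\psi$ is strictly decreasing and bounded below. Either way $\inf g_i$ is finite, and $g_i(u_n)\to\inf g_i$ exactly when $u_n\to z_i$. Finally, $G(x)-G_*$ is the sum of the nonnegative terms $g_i(x_i)-\inf g_i$. ∎

**Lemma 2** *If $j$ is not balanced, then $\Delta_j(x)$ is bounded away from zero for $x\in\mathbb R^m$ near $z$.*

*Proof.* Suppose that $j$ takes exact steps. The function $\delta\mapsto F(z+\delta r_j)$ has derivative $-\langle w(z),r_j\rangle\neq0$ at $0$; infinite edges contribute zero to both expressions. So $F(z+\delta r_j)<F(z)$ for some fixed real $\delta$. As $x\to z$,

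$$\Delta_j(x)\ge F(x)-F(x+\delta r_j)\longrightarrow F(z)-F(z+\delta r_j)>0 .$$

Suppose that $j$ takes smoothed steps. Formula (3) is continuous on $X^m$, so $\Delta_j(x)\to F(z)-F(z+\delta_j(z)r_j)$. Since $j$ is not balanced, some $i$ has $r_{ij}\ne0$ and $w_i(z)>0$. Then $z_i$ is finite and $\delta_j(z)\ne0$. The step strictly increases $z_i$ and decreases no edge. As $\psi$ is strictly decreasing, the limit is positive. ∎

*Proof of Theorem 1* The sequence $F(x^t)$ is nonincreasing and nonnegative. Hence

$$\Delta_{j_t}(x^t)=F(x^t)-F(x^{t+1})\to0.\tag{4}$$

Also $\psi(x_i^t)\le F(x^0)$ for all $i$ and $t$, so $(x^t)$ has a cluster point $z\in X^m$. Define $G$ from this $z$. By Lemma 1, the set $\{G<G_*+\epsilon\}$ lies in any given neighborhood of $z$ once $\epsilon$ is small. There are finitely many indices, so Lemma 2 provides $\epsilon>0$ such that

$$G(x)<G_*+\epsilon\ \Longrightarrow\ \Delta_j(x)\ge\epsilon\ \text{ for every unbalanced }j.\tag{5}$$

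**The iterates are trapped.** By Lemma 1, $G(x^t)\to G_*$ along a subsequence. Using (4), choose $t_0$ such that $G(x^{t_0})<G_*+\epsilon$ and $\Delta_{j_t}(x^t)<\epsilon$ for all $t\ge t_0$.

If $t\ge t_0$ and $G(x^t)<G_*+\epsilon$, then $j_t$ is balanced by (5). The step then leaves the linear term of $G$ unchanged, so

$$G(x^{t+1})-G(x^t)=F(x^{t+1})-F(x^t)\le0 .$$

By induction, from $t_0$ on every $j_t$ is balanced and $G(x^t)$ is nonincreasing. Therefore $G(x^t)\to G_*$ along the whole sequence, and $x^t\to z$ by Lemma 1.

**The limit is optimal.** Assume (NNA). By (5), an unbalanced $j$ would have $\Delta_j(x^t)\ge\epsilon$ for all $t\ge t_0$. So every index is balanced, and $G=F$ on the range of $R$. For every $\alpha$,

$$\lim_tF(x^t)=\lim_tG(x^t)=G_*\le G(R\alpha)=F(R\alpha).\tag{6}$$

Thus $F(x^t)\to F_*=G_*$. If $F(R\beta^n)\to F_*$, then $G(R\beta^n)\to G_*$, and $R\beta^n\to z$ by Lemma 1.

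Conversely, $0\le\Delta_j(x^t)\le F(x^t)-F_*$, so $F(x^t)\to F_*$ implies (NNA). ∎

*Proof of Corollary 1* In cases (a) and (b), (NNA) follows at once from (4).

In case (c), $w(x^t)\to w(z)$ and $j_t$ is eventually balanced, so $\langle w(x^t),r_{j_t}\rangle\to0$. The hypothesis then forces every index to be balanced, and (6) applies.

In case (d), convexity gives $\Delta_j(x^t)\le|\delta_j(x^t)|\,|\langle w(x^t),r_j\rangle|$. The weights converge, hence are bounded, and (NNA) follows.

In case (e), the restriction of $F$ to the range of $R$ is strictly convex and has a minimizer, so its sublevel sets are bounded. Hence $z$ is finite and $\delta_{j_t}(x^t)r_{j_t}=x^{t+1}-x^t\to0$. Steps on zero columns are zero, so $\delta_{j_t}(x^t)\to0$. The hypothesis now gives (d). ∎

*Proof of Theorem 2* Here $F(x)=\|w(x)\|_1$ and $F(x^0)=m$. Consider a round satisfying (WIA), and write $a=w_j^+$, $b=w_j^-$. An exact step replaces the total weight $a+b$ by $2\sqrt{ab}$, so it gains $(\sqrt a-\sqrt b)^2$. A smoothed step with, say, $a>b=1/m$ gains $(a-b)(1-\sqrt{b/a})\ge(\sqrt a-\sqrt b)^2$. In both cases,

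$$\Delta_j\ge\frac{(a-b)^2}{(\sqrt a+\sqrt b)^2}\ge\frac{(a-b)^2}{2(a+b)}\ge2\gamma^2(a+b)\ge2\eta\gamma^2F .$$

The other rounds do not increase $F$, so at the end $F\le m\exp(-2\eta\gamma^2\tau)$. Each negative edge contributes at least $1$ to $F$. Averaging over the classes gives the bound. ∎
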